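# A short proof of the cubic convergence of the power mean Newton's methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou showed that the power mean Newton's methods converge locally, with order at least three, to a simple zero of a sufficiently smooth real function, and he found their error equation. This note gives a short proof of that theorem, including the error constant and the fourth-order remainder, for functions having a fourth derivative at the zero. The mean is never expanded in a series. One second-order calculation covers every real exponent, zero included.

*Keywords:* Newton-type methods; Power mean; Simple roots; Error equation; Divided differences

## 1. Introduction

Newton's method for a scalar equation $f(x)=0$ is

$$x_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad n=0,1,2,\ldots. \tag{1}$$

Near a simple zero of a smooth function, its order can be raised from two to three by averaging the derivatives at $x_n$ and at the Newton point. Weerakoon and Fernando [1] used the arithmetic mean, and Özban [2] the harmonic mean. Zhou [3, Theorem 3] treated all power means; for the geometric mean see also Lukić and Ralević [4]. Herceg and Herceg [5] extended the result to Stolarsky and Gini means. Cordero et al. [6] studied mean-based methods by writing the mean as a convex combination.

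The proof in [3] raises two Taylor series to the power $\alpha$, raises their average to the power $1/\alpha$, and divides a third series by the result. The case $\alpha=0$ needs a separate calculation. These steps can be avoided. The error of one iteration is governed by the difference between the mean and the slope of the chord from the iterate to the zero. We compare these two numbers after applying a function that turns the power mean into an ordinary average. The mean then drops out of the calculation, and only Taylor's theorem and the mean value theorem are needed.

Section 2 fixes the definitions and Section 3 states the methods. The proof is in Section 4, and Section 5 illustrates the error constant.

## 2. Fundamental concepts

**Definition 1.** Let $x_n\to\beta$ and put $e_n=x_n-\beta$. The convergence is *cubic*, or of order at least three, if $|e_{n+1}|\le C|e_n|^3$ for some constant $C$ and all large $n$. A relation $e_{n+1}=Ke_n^3+O(e_n^4)$ is called an *error equation*.

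**Definition 2.** For $\alpha\in\mathbb R$, the *$\alpha$-power mean* of $a,b>0$ is

$$m_\alpha(a,b)=\left(\frac{a^\alpha+b^\alpha}{2}\right)^{1/\alpha}\quad(\alpha\ne0),\qquad m_0(a,b)=\sqrt{ab}.$$

For $t>0$ let

$$h(t)=\int_1^t s^{\alpha-1}\,ds,$$

which equals $(t^\alpha-1)/\alpha$ if $\alpha\neq0$ and $\log t$ if $\alpha=0$. For every $\alpha$, the definition of $m=m_\alpha(a,b)$ then reads

$$2h(m)=h(a)+h(b). \tag{2}$$

Since $h$ is strictly increasing, $m$ lies between $a$ and $b$. Formula (2) is the classical description of a power mean as a quasi-arithmetic mean (see [7, Chapter III]), and $h$ is the Box–Cox transformation [8].

## 3. Description of the methods

The *$\alpha$-power mean Newton's* (PN) method of [3] is

$$z_{n+1}=x_n-\frac{f(x_n)}{f'(x_n)},\qquad
x_{n+1}=x_n-\frac{f(x_n)}{\operatorname{sign}(f'(x_n))\;m_\alpha\bigl(|f'(x_n)|,|f'(z_{n+1})|\bigr)}. \tag{3}$$

The choices $\alpha=1,-1,0$ give the methods of [1], [2] and [4], respectively. Since $m_\alpha(\lambda a,\lambda b)=\lambda m_\alpha(a,b)$ for $\lambda>0$, the iteration is unchanged when $f$ is multiplied by a nonzero constant.

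Two points of notation differ from [3].

- The absolute values in (3) are not printed there. They are implicit, because the mean is defined only for positive numbers. Without them, $f(x)=-x$ and $\alpha=1$ would give $x_{n+1}=2x_n$.
- The statement in [3] has $e_n=|x_n-\beta|$, whereas its definitions and proof use the signed error, as we do. For unsigned errors, the constant $K$ below is replaced by $|K|$.

## 4. Convergence analysis

**Theorem 3** (Zhou [3]). *Let $I$ be an open interval, let $\beta\in I$ be a simple zero of $f:I\to\mathbb R$, and suppose that $f^{(4)}(\beta)$ exists. Fix $\alpha\in\mathbb R$. For every $x_0$ close enough to $\beta$, the iterates (3) are well defined, converge cubically to $\beta$, and satisfy*

$$e_{n+1}=Ke_n^3+O(e_n^4),\qquad K=\tfrac12\left(c_2^2+\alpha c_2^2+c_3\right),$$

*where $c_k=f^{(k)}(\beta)/(k!\,f'(\beta))$.*

**Proof.** Dividing $f$ by $f'(\beta)$ changes neither (3) nor the $c_k$, so assume $f'(\beta)=1$. Consider one step from $x=\beta+e$ to $\beta+e^+$, with Newton point $z$. If $e=0$ then $e^+=0$, so let $e\ne0$ be small. In terms of the chord slope $d=f(x)/e$, a step taken with any slope $s\neq0$ has error

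$$x-\frac{f(x)}{s}-\beta=e\,\frac{s-d}{s}. \tag{4}$$

Put $a=f'(x)$. By Taylor's theorem,

$$d=1+c_2e+c_3e^2+O(e^3),\qquad a=1+2c_2e+3c_3e^2+O(e^3). \tag{5}$$

Taking $s=a$ in (4) gives $z-\beta=c_2e^2+O(e^3)$, and so

$$b:=f'(z)=1+2c_2^2e^2+O(e^3). \tag{6}$$

Thus $a,b>0$, and the step is defined, with slope $m=m_\alpha(a,b)$. Since $m$ lies between $a$ and $b$, we have $m=1+O(e)$.

We compare $m$ with $d$ through $h(t)=(t-1)+\frac{\alpha-1}{2}(t-1)^2+O((t-1)^3)$. By (2), (5) and (6),

$$\begin{aligned}
2\bigl(h(m)-h(d)\bigr)&=h(a)+h(b)-2h(d)\\
&=(a+b-2d)+\tfrac{\alpha-1}{2}\left[(a-1)^2+(b-1)^2-2(d-1)^2\right]+O(e^3)\\
&=(2c_2^2+c_3)e^2+\tfrac{\alpha-1}{2}\,[4+0-2]\,c_2^2e^2+O(e^3)\\
&=2Ke^2+O(e^3).
\end{aligned} \tag{7}$$

The mean value theorem gives $h(m)-h(d)=\xi^{\alpha-1}(m-d)$ with $\xi$ between $m$ and $d$, so that $\xi=1+O(e)$. Taking $s=m$ in (4), we obtain

$$e^+=e\,\frac{h(m)-h(d)}{m\,\xi^{\alpha-1}}=\frac{Ke^3+O(e^4)}{1+O(e)}=Ke^3+O(e^4).$$

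In particular, there are $C,\delta>0$ such that, whenever $|e|\le\delta$, the step is defined and $|e^+|\le C|e|^3\le|e|/2$. By induction, if $|e_0|\le\delta$ then all the iterates are defined and converge cubically to $\beta$. □

**Remark 4.** The fourth derivative is needed only for the size of the remainder. If just $f'''(\beta)$ exists, then (5) and (7) hold with $o(e^2)$ in place of $O(e^3)$, and (6) is unchanged. The same proof gives local cubic convergence with $e_{n+1}=Ke_n^3+o(e_n^3)$.

**Remark 5.** Identity (4) is the divided-difference form of the error, familiar from the Newton and secant methods. The expansions (5) and (6) are shortened forms of those in [1–3]. The contribution of this note is the comparison (7), which I have not seen used for these methods. It replaces formulas (8)–(10) of [3], the series division after them, and the separate treatment of $\alpha=0$.

One can also reach the theorem by placing (3) in a larger family, for example by writing $m=\theta a+(1-\theta)b$ as in [6], or $1/m=H(b/a)/a$ with a weight function $H$. To find $K$ in that way, one derives an error equation for the family, and then expands the power mean to find the coefficients of $\theta$ or $H$. The proof above needs neither stage. This comparison concerns the approaches; I have made a line-by-line comparison only with [3].

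## 5. Numerical results

The following example is an illustration and plays no part in the proof. Take $f(x)=(x-1)^3-1$, which is test function (e) of [3]. Here $\beta=2$, $c_2=1$ and $c_3=1/3$, so $K=(4+3\alpha)/6$.

**Table 1.** The ratio $e_1/e_0^3$ after one PN step

| | $\alpha=-1$ | $\alpha=0$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| $e_0=10^{-2}$ | 0.1715 | 0.6567 | 1.1420 | 1.6271 |
| $e_0=10^{-3}$ | 0.1672 | 0.6657 | 1.1642 | 1.6627 |
| $K$ | 0.1667 | 0.6667 | 1.1667 | 1.6667 |

Dividing $e_0$ by ten divides the distance from $K$ by about ten, in agreement with the remainder in Theorem 3.

## 6. Conclusion

At a simple zero where $f$ has a fourth derivative, the error equation of the PN methods follows from the second-order expansion of the single quantity $h(a)+h(b)-2h(d)$. The exponent enters that expansion only through $h''(1)=\alpha-1$. This explains why the error constant is an affine function of $\alpha$, and why the geometric mean needs no special treatment.
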